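\documentclass[fleqn,a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\FB}{{\sf FB}}
\newcommand{\FIFO}{{\sf FIFO}}
\newcommand{\LIFO}{{\sf LIFO}}
\newcommand{\PS}{{\sf PS}}
\newcommand{\SRPT}{{\sf SRPT}}
\newcommand{\SW}{{\sf SW}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof} }
\newcommand{\prend}{\hfill$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Sojourn times in the M/G/1 queue under non-learning disciplines: the price of heavy-tail optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider M/G/1 disciplines that carry no information from one busy period to the next and are tail-optimal for all regularly varying service times (of index below $-1$) up to a given load $r\le1$. For service times with a finite positive decay rate and load at most $r$, we determine the largest decay rate of the sojourn time that such a discipline can have. One blind discipline attains it for all these inputs. For $r=1$ it is the decay rate of the busy period, so the worst-case behaviour of the Foreground-Background discipline is then unavoidable. For several other classes of tails there is no conflict. A single discipline, which sees the service times but does not know the load, has the optimal tail constant both for regularly varying tails and for tails with $-\log P(B>x)/(x\log\log x)\to\infty$. It also has the optimal logarithmic asymptotics for heavy Weibull tails.
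\end{abstract}

\section{Introduction}

The chance that a customer stays in a queue for a very long time depends strongly on the service discipline, and the disciplines that do best for heavy-tailed service times tend to do worst for light-tailed ones. In this paper we determine, for the stationary M/G/1 queue, how much of this conflict is unavoidable for a discipline that neither knows the service-time distribution nor remembers earlier busy periods.

Customers arrive at rate $\lambda$, and the generic service time $B>0$ has distribution function $F=1-\Fb$. We call $(\lambda,F)$ the {\em input}, and always assume that the load $\rho=\lambda EB$ is less than $1$. Write $V$ for the sojourn time, $W$ for the stationary workload and $L$ for the busy-period length. The {\em age} of a customer is the service he has received, and the Foreground-Background (\FB) discipline serves the customers of smallest age. By a {\em regularly varying input} we mean one for which $\Fb$ is regularly varying with index $-\alpha<-1$. For such inputs \FB\ satisfies
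\begin{equation}\label{heavy}
P(V>x)\sim P(B>(1-\rho)x),\qquad x\to\infty,
\end{equation}
see N\'u\~nez Queija \cite{NQ} and Nuyens, Wierman and Zwart \cite{NuWZ}. This cannot be improved, see Wierman and Zwart \cite{WZ} and Yu and Scully \cite[Appendix A]{YS}. Under \FIFO\ the tail has the larger order $x\Fb(x)$, see Borst {\em et al.}~\cite{BBNZ}.

For light tails the roles are reversed. Let $dr(X)=-\lim_{x\to\infty}x^{-1}\log P(X>x)$ be the {\em decay rate} of $X$, when the limit exists in $[0,\infty]$, and put
\[
\psi(\theta)=\lambda(Ee^{\theta B}-1),\qquad \gamma=\sup\{\theta:\psi(\theta)\le\theta\},\qquad I(u)=\sup_{\theta\ge0}\{\theta u-\psi(\theta)\}.
\]
If $B$ has an exponential moment, then $dr(W)=\gamma$ and $dr(L)=I(1)<\gamma$, see Nuyens and Zwart \cite[Propositions 2.1 and 2.2]{NZ}. Mandjes and Nuyens \cite{MN} proved that under \FB
\begin{equation}\label{worst}
dr(V)=dr(L),
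\end{equation}
and that no work-conserving discipline does worse. The best possible rate is $\gamma$, and \FIFO\ attains it, see Stolyar and Ramanan \cite{SR}. Yu and Scully \cite{YS} found the best constant as well, for inputs such that $\psi(\theta)\to\infty$ as $\theta$ approaches the right end of its domain. Their Boost discipline, which uses the service times and the value of $\gamma$, has $P(V>x)\sim C^*e^{-\gamma x}$, and no discipline has a smaller tail constant. Here
\begin{equation}\label{cstar}
C^*=\frac{1-\rho}{\psi'(\gamma)-1}\,\frac{\gamma}{\lambda}\,\exp\Big(\lambda E\big[b(\gamma,B)(e^{\gamma B}-1)\big]\Big),
\end{equation}
with $b(\theta,y)=-\theta^{-1}\log(1-e^{-\theta y})$.

One may ask whether (\ref{worst}) is a defect of \FB\ or a consequence of (\ref{heavy}). Wierman and Zwart \cite{WZ} proved that no non-learning discipline is tail-optimal for all heavy-tailed and all light-tailed inputs. Their counterexample is obtained from a heavy-tailed input by exponential tilting. The result is commonly read as saying that the two kinds of tails call for different disciplines, see for instance \cite[Section 1.2]{LHS}. It does not tell which light-tailed inputs must suffer, or by how much. Nair, Wierman and Zwart \cite{NaWZ} showed that knowing the load helps. Limited processor sharing, with the number of service positions chosen according to $\rho$, avoids the worst case in both regimes and has the optimal tail index or decay rate on subclasses of inputs. Their results concern that one family of disciplines.

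We use the framework of \cite{WZ}. A {\em discipline} is a work-conserving rule that may preempt without loss of work, and that is {\em non-anticipating} and {\em non-learning}. This means that its decisions depend only on the history of the current busy period, including the service times of the customers who have arrived in it, and on a random seed drawn independently for each busy period. The same rule is used for every input. A discipline is {\em blind} if it uses a service time only after that customer has left.

For $0<r\le1$, call a discipline {\em $r$-robust} if (\ref{heavy}) holds for every regularly varying input with $\rho\le r$. Thus $r$ is a known bound on the load, and $r=1$ means that nothing is known. Our main theorem is the following.

\begin{theorem}\label{main}
Let $0<r\le1$. For an input with $\rho\le r$ such that $\mu=dr(B)$ exists and $0<\mu<\infty$, put
\[
c_r=I(r)+(1-r)\mu .
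\]
\begin{itemize}
\item[\rm(i)] Under every $r$-robust discipline, every such input satisfies
\[
\liminf_{x\to\infty}\frac1x\log P(V>x)\ge-\min\{\gamma,c_r\}.
\]
\item[\rm(ii)] There is a blind $r$-robust discipline $\SW_r$ under which every such input satisfies $dr(V)=\min\{\gamma,c_r\}$.
\end{itemize}
\end{theorem}

The rate $c_r$ is the cost of one customer of size $(1-r)x$, followed by other work arriving at rate $r$ for a time $x$. A balance between these two effects also appears in the analysis of \cite{NaWZ}. Since $c_1=dr(L)$, every discipline that satisfies (\ref{heavy}) at all loads satisfies (\ref{worst}) whenever $0<dr(B)<\infty$. This includes all exponential, gamma and phase-type service times.

The second theorem describes inputs for which robustness costs nothing. Fix a non-decreasing unbounded function $g\ge1$, for example $g(x)=\log\log(x+16)$. For inputs with $dr(B)=\infty$ we put $c_r=\infty$ if $r<1$, and we put $c_1=\infty$ if moreover
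\begin{equation}\label{verylight}
\frac{-\log P(B>x)}{x\,g(x)}\to\infty,\qquad x\to\infty.
\end{equation}
Bounded service times satisfy (\ref{verylight}).

\begin{theorem}\label{second}
Let $0<r\le1$. The discipline $\SW_r$, and an $r$-robust variant $\SW_r^*$ that uses the service times, can be chosen depending only on $r$ and $g$ so that the following holds for every input with $\rho\le r$.
\begin{itemize}
\item[\rm(i)] If $-\log P(B>x)\sim ax^\beta$ with $a>0$ and $0<\beta<1$, then under both disciplines $\log P(V>x)\sim\log P(B>x)$.
\item[\rm(ii)] If $c_r$ is defined and $c_r>\gamma$, then $dr(V)=\gamma$ under both disciplines. Moreover,
\begin{align*}
&\limsup_{x\to\infty}\ P(V>x)/P(V_{\FIFO}>x)\le1&&\text{under }\SW_r,\\
&\limsup_{x\to\infty}\ e^{\gamma x}P(V>x)\le C^*&&\text{under }\SW_r^*.
\end{align*}
\end{itemize}
\end{theorem}

Part (i) is optimal on the logarithmic scale, because $V\ge B$. The discipline $\SW_1^*$ knows nothing about the input, and yet it matches \FB\ for all regularly varying inputs and Boost for all inputs satisfying (\ref{verylight}), constants included. For the Weibull tails $\exp(-ax^\beta)$, and $g$ as in the example, the two theorems give a dichotomy. One blind $1$-robust discipline has the best possible logarithmic asymptotics for every $\beta\ne1$, while for $\beta=1$ every $1$-robust discipline has the worst possible decay rate.

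Section \ref{prelim} introduces the notation and proves the bound that holds for every robust discipline. In Section \ref{proofs} we construct $\SW_r$ and $\SW_r^*$ and prove the theorems. Section \ref{disc} gives examples, and shows that (\ref{verylight}) cannot be weakened to $dr(B)=\infty$.

\section{Preliminaries}\label{prelim}

We work with two probability measures. Under $P$, a tagged customer with service time $B$ arrives in the stationary queue. The other customers form a marked Poisson process independent of $B$, and he finds the workload $W$.

Under $P_0$, customer $0$ starts a busy period at time $t_0=0$, and customers $1,2,\ldots$ arrive at the Poisson epochs $t_1<t_2<\cdots$. Their service times are $B_0,B_1,\ldots$. The busy period has length $L$ and contains $N$ customers, and $V_0$ is the sojourn time of customer $0$. For all $t\ge0$, also beyond $L$, let
\[
A(t)=\sum_{t_i\le t}B_i,\qquad A_k(t)=\sum_{t_i\le t}(B_i\wedge k),\qquad J_k(t)=\sum_{t_i\le t}(B_i-k)^+ .
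\]
The letters $C$ and $c$ denote positive constants, which may depend on the input and on fixed parameters and may change from line to line. Since $e^z-1\le z+z^2$ on $[0,1]$,
\begin{equation}\label{trunc}
\lambda E\big[e^{\theta(B\wedge k)}-1\big]\le\theta\rho(1+\theta k),\qquad 0\le\theta\le 1/k.
\end{equation}

Under any discipline the busy periods are i.i.d., and $E_0N=1/(1-\rho)$. The probability that the tagged customer has a given property is therefore $1-\rho$ times the expected number of customers in a busy period who have it. In particular,
\begin{equation}\label{first}
P(V\in\cdot\,,B\in\cdot)\ge(1-\rho)P_0(V_0\in\cdot\,,B_0\in\cdot).
\end{equation}
If $G$ is an event determined by one busy period, we write $P(G)$ for the probability that it occurs in the busy period of the tagged customer.

\begin{lemma}\label{cycle}
The following bounds hold with constants that do not depend on $G$ or $x$.
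\begin{itemize}
\item[\rm(i)] If $EB^p<\infty$ for some $p>1$, then $P(G)\le CP_0(G)^{1-1/p}$.
\item[\rm(ii)] If $B$ has an exponential moment, then $P(G)\le x^2P_0(G,\,L\le x^2)+Ce^{-cx^2}$.
\end{itemize}
\end{lemma}
\pf We have $P(G)=(1-\rho)E_0[N;G]$. The variable $N$ is a first-passage time of a random walk, and $EB^p<\infty$ implies $E_0N^p<\infty$, see Gut \cite[Chapter 3]{Gut}. So (i) follows from H\"older's inequality. In case (ii), Chernoff's bound shows that $N$ and $L$ have exponential moments. Hence $E_0[N;\,N\vee L>x^2]\le Ce^{-cx^2}$. \prend

This gives a short proof of the optimality of $\gamma$ in the form that we need.

\begin{corollary}\label{gammabest}
If $B$ has an exponential moment, then every discipline satisfies $\liminf_{x\to\infty}x^{-1}\log P(V>x)\ge-\gamma$.
\end{corollary}
\pf Let $G$ be the event that some customer of the busy period stays longer than $x$. If the tagged customer finds $W>x$, then $G$ occurs. Also $P_0(G)\le P(V>x)/(1-\rho)$. Now use Lemma \ref{cycle}(ii) and $dr(W)=\gamma$. \prend

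The bound $c_r$ is proved by the plan of Wierman and Zwart \cite{WZ}: first find what a discipline must do under heavy tails, then change the measure. The next lemma is a version of their necessary condition.

\begin{lemma}\label{hasty}
Consider a regularly varying input and a discipline for which $P(V>x)=o(x\Fb(x))$. Then for every $\eps>0$,
\[
P\big(V\le x,\ B>(1-\rho+\eps)x\big)=o(\Fb(x)).
\]
\end{lemma}
\pf Put $\delta=\eps/3$ and choose $K$ with $\lambda E[B;B\le K]>\rho-\delta$. Call a customer {\em small} if his service time is at most $K$. Call a customer who arrives at time $t$ {\em hasty} if his service time exceeds $(1-\rho+\eps)x$, his sojourn time is at most $x$, and the small customers arriving in $(t,t+x]$ bring at least $(\rho-\delta)x$ work. The last condition is independent of his service time, and its probability tends to $1$. It therefore suffices to show that the probability $p_x$ of being hasty is $o(\Fb(x))$.

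If a hasty customer arrives at time $t$, then the other customers receive at most $(\rho-2\delta)x$ service during $[t,t+(1+\delta)x]$. At the end of this interval the small customers who arrived in $(t,t+x]$ still need at least $\delta x$ service. So at least $\delta x/K$ customers who arrive in $(t,t+x]$ have a sojourn time larger than $\delta x$.

A customer who arrives at time $s$ is counted in this way by at most $2/(1-\rho)$ hasty customers, since each of them receives more than $(1-\rho)x$ service within $[s-x,s+x]$. Comparing expected numbers over a long time interval gives
\[
\frac{\delta x}{K}\,p_x\le\frac{2}{1-\rho}\,P(V>\delta x)=o(x\Fb(x)),
\]
as required. \prend

An exponential tilt will not turn, say, an exponential distribution into a regularly varying one. The following lemma shows that a power tail can nevertheless be added at an arbitrarily small cost in entropy. We identify an input with the measure $\Lambda(dy)=\lambda\,dF(y)$, and for $f\ge0$ we put
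\[
H(f)=\int(f\log f-f+1)\,d\Lambda .
\]

\begin{lemma}\label{graft}
Suppose that $\mu=dr(B)\in(0,\infty)$ and $\rho\le u<1$. Let $\alpha>1$ and $\eps>0$. Then there is a function $f\ge0$ such that $f\Lambda$ is an input of load $u$, its tail is asymptotic to a positive multiple of $y^{-\alpha}$, and
\[
\limsup_{y\to\infty}\frac1y\log f(y)\le\mu,\qquad H(f)\le I(u)+\eps .
\]
\end{lemma}
\pf Let $y_0=1$ and $y_{j+1}=\min\{y:\Fb(y)\le\Fb(y_j)/2\}$. Since $\Fb$ is positive everywhere, $y_j$ increases to infinity. From $\Fb(y_{j+1}-1)>\Fb(y_j)/2$ and $\log\Fb(y)\sim-\mu y$ we get $y_{j+1}/y_j\to1$. Define $f^*=0$ on $(0,1]$ and
\[
f^*(y)=\frac{w\,(y_j^{-\alpha}-y_{j+1}^{-\alpha})}{\Lambda((y_j,y_{j+1}])},\qquad y_j<y\le y_{j+1}.
\]
The tail of $f^*\Lambda$ is asymptotic to $wy^{-\alpha}$, and we choose $w>0$ so that its load is $u$. The denominator is at least $\lambda\Fb(y_j)/2$, so $f^*(y)\le2w/(\lambda\Fb(y))$. Hence $f^*$ is locally bounded and $\log f^*(y)\le\mu y+o(y)$. As the load is finite, it follows that $H(f^*)<\infty$.

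Next, for $K$ with $F(K)>0$, let $\psi_K(\theta)=\int_{(0,K]}(e^{\theta y}-1)\Lambda(dy)$, and let $\theta_K\ge0$ solve $\psi_K'(\theta_K)=u$. As $K\to\infty$, $\theta_K$ decreases to some $\theta_\infty\ge0$. Put $f_K(y)=e^{\theta_Ky}1\{y\le K\}$. Then $f_K\Lambda$ has load $u$, and
\[
H(f_K)=\theta_Ku-\psi_K(\theta_K)+\lambda\Fb(K)\le\theta_Ku-\psi_K(\theta_\infty)+\lambda\Fb(K).
\]
The right-hand side tends to $\theta_\infty u-\psi(\theta_\infty)\le I(u)$. Since $H$ is convex, the function $f=(1-\delta)f_K+\delta f^*$ has all the required properties for $K$ large and $\delta>0$ small. \prend

The hypothesis of the next proposition is much weaker than robustness. It only asks for some improvement on the order of the \FIFO\ tail, at one load and one index.

\begin{proposition}\label{converse}
Let $0<u<1$ and $\alpha>1$. Suppose that a discipline satisfies $P(V>x)=o(x^{1-\alpha})$ for every input of load $u$ whose tail is asymptotic to a positive multiple of $x^{-\alpha}$. Then for every input with $\rho\le u$ and $\mu=dr(B)\in(0,\infty)$,
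\[
\liminf_{x\to\infty}\frac1x\log P(V>x)\ge\liminf_{x\to\infty}\frac1x\log P_0(V_0>x)\ge-I(u)-(1-u)\mu .
\]
\end{proposition}
\pf The first inequality follows from (\ref{first}). Fix $\eps>0$ and take $f$ from Lemma \ref{graft}. Let $P_0'$ be the measure $P_0$ for the input $f\Lambda$, whose arrival rate is $\lambda'=\int f\,d\Lambda$. Put
\[
X=(\lambda-\lambda')x+\sum_{0<t_i\le x}\log f(B_i),
\]
and let $G$ be the event that
\[
(1-u+\eps)x<B_0\le(1-u+2\eps)x,\qquad X\le(I(u)+2\eps)x,\qquad V_0>x .
\]
Under $P_0'$ the first condition has a probability asymptotic to a positive multiple of $x^{-\alpha}$. The second is independent of the first, and its probability tends to $1$, because $X/x\to H(f)$ by the law of large numbers. By Lemma \ref{hasty} and (\ref{first}), the probability that the first condition holds and the third fails is $o(x^{-\alpha})$. Thus $P_0'(G)\ge cx^{-\alpha}$ for large $x$.

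The event $G$ is determined by the seed and the arrivals in $[0,x]$, in the same way for both inputs. On the $\sigma$-field that these generate, $P_0'$ has density $(\lambda/\lambda')f(B_0)e^X$ with respect to $P_0$. Bounding this density on $G$, we find for large $x$ that
\[
P_0(V_0>x)\ge P_0(G)\ge cx^{-\alpha}\exp\Big(-\big[(\mu+\eps)(1-u+2\eps)+I(u)+2\eps\big]x\Big).
\]
Letting $\eps\downarrow0$ gives the result. \prend

\section{Proof of the theorems}\label{proofs}

With heavy tails and load at most $r$, a busy period lasts long only if a fraction of about $1-r$ or more of it is spent on unusually old customers. The disciplines that we construct watch for this symptom. When it is absent they use \FIFO\ or Boost. When it is present, a second test distinguishes power tails from Weibull tails.

For $n=0,1,2,\ldots$ put
\[
k_n=\log(n+3),\qquad m_n=\lfloor n/k_n^2\rfloor,\qquad q_n=n\exp(-(\log k_n)^2).
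\]
Let $r_n=r+1/k_n$ if $r<1$, and $r_n=1-1/g(k_n)$ if $r=1$. The sequences $k_n$, $m_n$ and $n/k_n$ are non-decreasing, and $r_n\to r$.

Measure time from the start of the current busy period. For $n<L$, call $[n,n+1)$ {\em slot $n$}. Let $a_i(n)$ be the service that customer $i$ has received by time $n$. It equals $B_i$ if he has left, and $0$ if he has not yet arrived. Slot $n$ is {\em flagged} if
\[
Y_n:=\sum_i\big(a_i(n)\wedge k_n\big)\le r_n\,n .
\]
In particular, slot $0$ is always flagged. During slot $n$ the server follows these rules, preempting when necessary.
\begin{itemize}
\item[(R1)] If the slot is not flagged, serve the customer with the smallest {\em key} $t_i-b_i$, breaking ties by order of arrival.
\item[(R2)] If the slot is flagged and one of the first $m_n$ customers of the busy period is present with age less than $k_n$, serve the earliest such customer.
\item[(R3)] At all other moments of a flagged slot, use \FB\ if at least $q_n$ customers have $a_i(n)\ge k_n/2$, and use \FIFO\ otherwise.
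\end{itemize}
Under $\SW_r$ all $b_i$ are $0$, so (R1) is \FIFO\ and the discipline is blind. Under $\SW_r^*$, a customer $i$ who arrives in slot $n$ gets $b_i=k_n\wedge b(\hat\gamma_n,B_i)$, where
\[
\hat\gamma_n=\sup\Big\{\theta\ge0:\ \sum_{t_j\le n}(1-e^{-\theta B_j})\ge\theta n\Big\},
\]
with $b(0,y)=\infty$ and $b(\infty,y)=0$. Then (R1) is the Boost rule of \cite{YS}, with a cap on the boosts and with $\gamma$ estimated from the current busy period. Both disciplines are work-conserving, non-anticipating and non-learning.

The heavy-tail analysis below does not depend on what is done in unflagged slots, and the light-tail analysis does not depend on what is done in flagged ones. We begin with heavy tails.

Call an input as in Theorem \ref{second}(i) a {\em heavy Weibull input}. Call a slot {\em correct} if it is flagged and (R3) prescribes \FB\ in the regularly varying case, or \FIFO\ in the heavy Weibull case. Let $T$ be the end of the last incorrect slot of the busy period, with $T=0$ if there is none.

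\begin{lemma}\label{late}
Consider a regularly varying or heavy Weibull input with $\rho\le r$. Under $\SW_r$ and $\SW_r^*$ we have $P(T>y)=O(\exp(-y^\sigma))$ for every $0<\sigma<1$.
\end{lemma}
\pf By summation over $n$ and Lemma \ref{cycle}(i), it suffices to show that
\[
P_0(n<L,\ \text{slot $n$ is incorrect})=O(\exp(-n^\sigma))\qquad\text{for all }\sigma<1.
\]
Let $n$ be large and put $D_n=\{A_{k_n}(n)>(\rho+1/k_n)n\}$. Chernoff's bound and (\ref{trunc}), with $\theta=1/(2k_n^2)$, give
\[
P_0(D_n)\le\exp\big(\theta k_n+n\theta^2k_n-n\theta/k_n\big)\le\exp\big(1-n/(4k_n^3)\big).
\]
We have $Y_n\le A_{k_n}(n)$ and $r_n\ge\rho+1/k_n$, so slot $n$ is flagged unless $D_n$ occurs.

In the heavy Weibull case, the number of customers arriving in $(0,n]$ with $B_i\ge k_n/2$ is Poisson with mean $o(q_n)$. The probability that it reaches $q_n-1$ is at most $e^{-q_n/2}$. If it does not, (R3) prescribes \FIFO. Since $q_n=n^{1-o(1)}$, this case is complete.

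In the regularly varying case, put $n'=\lceil n/2\rceil$ and consider the following conditions:
\begin{itemize}
\item[(a)] none of $D_{n'},\ldots,D_n$ occurs;
\item[(b)] the first $m_{n'}$ customers arrive by time $n'$;
\item[(c)] at least $q_n$ of the first $m_{n'}$ customers have $B_i\ge k_n/2$.
\end{itemize}
The failure of (a) has been bounded above. Condition (b) fails with probability at most $e^{-cn}$, since $m_{n'}=o(n)$. The number in (c) is binomial with mean at least $nk_n^{-\alpha-3}\ge8q_n$, so (c) fails with probability at most $e^{-q_n}$.

Suppose that (a)--(c) hold and $n<L$. Then slots $n',\ldots,n$ are flagged. Before time $n$, rule (R2) takes at most $m_nk_n\le n/k_n<n-n'$ units of time. So at some moment in $[n',n)$ no customer qualifies for (R2). At that moment each of the first $m_{n'}$ customers has either left or reached age $k_{n'}\ge k_n/2$. By (c), slot $n$ is correct. \prend

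The next proof uses the customary split into small and large customers, as in \cite{NQ,NuWZ}.

\begin{proposition}\label{robust}
The disciplines $\SW_r$ and $\SW_r^*$ are $r$-robust.
\end{proposition}
\pf Consider a regularly varying input with $\rho\le r$. Choose $1<p<\alpha\wedge2$ and $0<\zeta<(p-1)/\alpha$, and put $\tau=x^{1-\zeta}$.

We first show that $P(V>x,B\le\tau)=o(\Fb(x))$. By Lemma \ref{late}, Lemma \ref{cycle}(i) and $E_0L<\infty$, the event that $T>\tau$ or $L>e^\tau-3$ has probability $O(\exp(-\sqrt\tau))$. Assume that it does not occur. Then $k_n\le\tau$ in every slot. Call a customer {\em young} while his age is less than $\tau$. After time $T$ the server uses only (R2) and \FB, so it serves only young customers whenever one is present.

Shift time so that the tagged customer arrives at $0$, and suppose that $B\le\tau$ and $V>x$. Let $-t\le0$ be the start of the maximal interval containing $[0,x]$ during which young customers are present. They receive at least $t+x-\tau$ service in $[-t,x]$, and all of them arrived in that interval. Let $U(v)$ be the sum of $B_i\wedge\tau$ over the untagged customers arriving in $[x-v,x]$. Then $U(v)\ge v-2\tau$ for $v=t+x\ge x$.

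Choose $0<\delta\le1$ with $\rho'=\rho(1+\delta)<1$, and put $\theta=\delta/\tau$. By (\ref{trunc}), $\exp(\theta(U(v)-\rho'v))$ is a supermartingale in $v$. The maximal inequality gives
\[
P\big(U(v)\ge v-2\tau\text{ for some }v\ge x\big)\le\exp\big(2\delta-\delta(1-\rho')x^\zeta\big)=o(\Fb(x)).
\]

Now consider $B>\tau$, and let $Z$ be the work arriving in $(0,x]$. If $V>x$, then $W+B+Z>x$. We have $EW^{p-1}<\infty$, see \cite[Chapter X]{Asm}, and $E|Z-\rho x|^p\le Cx$ for $x\ge1$ by the inequality of von Bahr and Esseen \cite{BE}. So $P(W+Z>(\rho+\eps)x)=O(x^{1-p})$ for $0<\eps<1-\rho$. Since $W+Z$ is independent of $B$,
\[
P(V>x,B>\tau)\le\Fb((1-\rho-\eps)x)+O\big(x^{1-p}\Fb(\tau)\big).
\]
The last term is $o(\Fb(x))$ by the choice of $\zeta$. Letting $\eps\downarrow0$ gives the upper bound in (\ref{heavy}).

Lemma \ref{hasty} now applies, and yields $P(V>x)\ge\Fb((1-\rho+\eps)x)-o(\Fb(x))$. This gives the lower bound. \prend

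\begin{proposition}\label{weibull}
For a heavy Weibull input with $\rho\le r$, both $\SW_r$ and $\SW_r^*$ satisfy $\log P(V>x)\sim-ax^\beta$.
\end{proposition}
\pf As $V\ge B$, only an upper bound is needed. For $\rho<u\le1$ let $M_u=\sup_{t\ge0}(A(t)-ut)$. By the Pollaczek--Khinchin formula, $M_u-B_0$ is a geometric sum, with ratio $\rho/u$, of independent variables $\tilde B$ with density $\Fb(y)/EB$. For $0<a'<a$ the function $\phi(y)=\min\{\delta y,a'y^\beta\}$ is concave and vanishes at $0$, so it is subadditive. By dominated convergence, $Ee^{\phi(\tilde B)}<u/\rho$ for small $\delta>0$. Hence $E_0e^{\phi(M_u)}<\infty$, and
\[
P_0(M_u>y)=O(\exp(-a'y^\beta)).
\]
For $u=1$ this bounds $P(W+B>y)$. For $u<1$ we have $(1-u)L\le M_u$, so Lemma \ref{cycle}(i) gives $P(L>y)\le C\exp(-cy^\beta)$.

After time $T$ the server uses only (R2) and \FIFO, and (R2) takes at most $L/\log(L+3)$ units of time in the whole busy period. Therefore
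\[
V\le W+B+T+L/\log(L+3).
\]
For $0<\eps<1/2$ and large $x$, it follows that
\[
P(V>x)\le P(W+B>(1-2\eps)x)+P(T>\eps x)+P\big(L>x\sqrt{\log x}\big).
\]
The last two terms are $o(\exp(-ax^\beta))$. Let $\eps\downarrow0$ and $a'\uparrow a$. \prend

For the rest of this section we consider the light-tailed inputs for which $c_r$ was defined.

\begin{assumption}\label{light}
We have $\rho\le r$, and $\mu=dr(B)$ exists in $(0,\infty]$. If $r=1$ and $\mu=\infty$, then (\ref{verylight}) holds.
\end{assumption}

Under this assumption $0<\gamma\le\mu$, $\gamma<\infty$, and $0\le\psi(\theta)\le\theta$ on $[0,\gamma]$. For integers $j\ge0$ and $0\le n<L$, let
\[
R_{j,n}=\sum_{t_i\le j}\big(B_i-a_i(n)\big)
\]
be the work that arrives by time $j$ and has not been done by time $n$. The next lemma is the key estimate. A flag at time $n$ costs about $c_rn$ in the exponent, and a backlog $R_{j,n}$ costs about $\gamma(R_{j,n}-j)^+$. The lemma shows that these costs add, even though the same large customers could cause both.

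\begin{lemma}\label{key}
Let Assumption \ref{light} hold and let $0<\kappa<c_r$. Put $\eta=\gamma$ if $\gamma<\mu$, and otherwise let $\eta<\gamma$ be sufficiently close to $\gamma$. Then for all $j,n\ge0$,
\[
E_0\big[e^{\eta(R_{j,n}-j)^+};\ n<L,\ \text{slot $n$ is flagged}\,\big]\le Ce^{-\kappa n}.
\]
\end{lemma}
\pf We first choose $\theta\in[0,\eta]$ and numbers $\nu_n\ge\eta$ such that
\begin{equation}\label{choice}
\eps_n:=\lambda E[e^{\nu_nB};B>k_n]\to0,\qquad
\liminf_{n\to\infty}\big\{\theta r_n-\psi(\theta)+\nu_n(1-r_n)\big\}>\kappa .
\end{equation}
Suppose that $\mu<\infty$. The function $\theta r-\psi(\theta)$ is continuous on $[0,\gamma]$ and negative beyond $\gamma$. So there are $0\le\theta<\gamma$ and $\nu<\mu$ with $\theta r-\psi(\theta)+\nu(1-r)>\kappa$. We require $\eta\ge\theta$ and take $\nu_n=\nu\vee\eta<\mu$.

If $\mu=\infty$ and $r<1$, take $\theta=0$ and let $\nu_n$ be a large constant. If $\mu=\infty$ and $r=1$, take $\theta=0$ and $\nu_n=(\kappa+\eta)g(k_n)$. In this last case (\ref{verylight}) implies, for large $n$, that $\Fb(y)\le e^{-2\nu_ny}$ for all $y\ge k_n$. Hence $\eps_n\le2\lambda e^{-\nu_nk_n}\to0$.

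Let $n$ be large, let $j\le n$, and write $k=k_n$. Define
\[
X=(\eta-\theta)A_k(j)+\theta A_k(n)+\nu_nJ_k(n).
\]
For $w\in\{\theta,\eta\}$ we have $\lambda E[e^{w(B\wedge k)+\nu_n(B-k)^+}-1]\le\psi(w)+\eps_n$. Customer $0$ contributes a bounded factor, so
\begin{equation}\label{mgf}
E_0e^X\le Ce^{j\psi(\eta)+(n-j)\psi(\theta)+n\eps_n}\le Ce^{\eta j+n\psi(\theta)+n\eps_n}.
\end{equation}
Suppose that $n<L$ and slot $n$ is flagged. Split $R_{j,n}=R'+R''$, where
\[
R'=\sum_{t_i\le j}\big(B_i\wedge k-a_i(n)\wedge k\big)
\]
is the part to be served at ages below $k$. By time $n$ the server has spent $Y_n$ on ages below $k$ and $n-Y_n$ on ages above $k$. Therefore
\[
A_k(j)\ge R',\qquad A_k(n)\ge Y_n+R',\qquad J_k(n)\ge n-Y_n+R''.
\]
Using $\theta\le\eta\le\nu_n$ and $Y_n\le r_nn$, we get
\[
X\ge\eta R'+\nu_nR''+\theta Y_n+\nu_n(n-Y_n)\ge\eta R_{j,n}+n\big(\theta r_n+\nu_n(1-r_n)\big).
\]
Together with (\ref{choice}) and (\ref{mgf}), this proves
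\begin{equation}\label{noplus}
E_0\big[e^{\eta(R_{j,n}-j)};\ n<L,\ \text{slot $n$ is flagged}\,\big]\le Ce^{-\kappa n}
\end{equation}
for large $n$ and $j\le n$.

For $j>n$ we have $R_{j,n}=R_{n,n}+A(j)-A(n)$. The increment is independent of the history up to time $n$, and $\psi(\eta)\le\eta$, so (\ref{noplus}) extends to all $j$. It holds for the finitely many remaining $n$ because $R_{j,n}\le A(j)$ and
\begin{equation}\label{wald}
E_0e^{\eta(A(j)-j)}\le Ee^{\eta B}<\infty.
\end{equation}
Finally, $e^{\eta(R_{j,n}-j)^+}\le e^{\eta(R_{j,n}-j)}+e^{\eta R_{0,n}}$, and (\ref{noplus}) applies to both terms. \prend

To use the lemma we need pathwise bounds on the sojourn time. Let $x$ be large, put $\ell=\lceil\log(x^2+3)\rceil$, and consider a busy period with $L\le x^2$. In it, $0\le b_i\le\ell$ for every customer. Take a customer with arrival time $s$, departure time $d$ and sojourn time $V=d-s$. Put $j=\lceil s\rceil+\ell$, and let $n$ be the last flagged slot with $n<d$. Note that $j,n\le2x^2$.

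Between the times $s\vee(n+1)$ and $d$ the server follows (R1). It then serves only customers with key at most $s$, and these arrive by time $j$. Call our customer {\em disturbed} if $n+1>s-\ell$. In that case $d\le n+1+\ell+R_{j,n}$, so
\begin{equation}\label{dist}
V\le n+(R_{j,n}-j)+2\ell+2 .
\end{equation}
If he is undisturbed, then (R1) is in force throughout $[s-\ell,d)$, and
\begin{equation}\label{undist}
V\le A(j)-s\le A(j)-j+\ell+1 .
\end{equation}

\begin{proposition}\label{rate}
Under Assumption \ref{light}, both $\SW_r$ and $\SW_r^*$ satisfy
\[
\limsup_{x\to\infty}\frac1x\log P(V>x)\le-\min\{\gamma,c_r\}.
\]
\end{proposition}
\pf Take $\kappa$ and $\eta$ as in Lemma \ref{key}, and work on the event $L\le x^2$. By (\ref{dist}) and Markov's inequality, the $P_0$-probability that there is a disturbed customer with $V>x$ and given values of $j$ and $n$ is at most
\begin{equation}\label{term}
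C\exp\big(-\kappa n-\eta(x-2\ell-2-n)^+\big)\le C\exp\big(-(\kappa\wedge\eta)(x-2\ell-2)\big).
\end{equation}
By (\ref{undist}) and (\ref{wald}), the probability that there is an undisturbed customer with $V>x$ and a given value of $j$ is at most $Ce^{-\eta(x-\ell-1)}$. Summing over $j,n\le2x^2$ and applying Lemma \ref{cycle}(ii), we get $P(V>x)\le x^Ce^{-(\kappa\wedge\eta)x}$ for large $x$. We may take $\kappa\wedge\eta$ arbitrarily close to $\min\{\gamma,c_r\}$. \prend

It remains to find the constants when $c_r>\gamma$. A long delay then occurs in a busy period whose input looks exponentially tilted by $\gamma$. The estimator $\hat\gamma_n$ was chosen to converge to $\gamma$ under that tilted law.

\begin{proposition}\label{constant}
Let Assumption \ref{light} hold, and suppose that $c_r>\gamma$. Then $P(V>x)\le(1+o(1))P(V_{\FIFO}>x)$ under $\SW_r$, and $P(V>x)\le(C^*+o(1))e^{-\gamma x}$ under $\SW_r^*$.
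\end{proposition}
\pf If $\mu<\infty$, then $c_r\le r\gamma+(1-r)\mu$. So in all cases $\gamma<\mu$, and hence $\psi(\gamma)=\gamma$. The Cram\'er--Lundberg estimates \cite[Chapter XIII]{Asm} give
\begin{equation}\label{CL}
P(W>y)\le e^{-\gamma y},\qquad P(W>y)\sim C_We^{-\gamma y},\qquad C_W=\frac{1-\rho}{\psi'(\gamma)-1}.
\end{equation}
Take $\eta=\gamma<\kappa<c_r$ in Lemma \ref{key}, and fix $0<\eps<\gamma$.

Call a type of customer {\em negligible} if the $P_0$-probability that $L\le x^2$ and the busy period contains a customer of that type with $V>x$ is $O(e^{-\gamma x-c\sqrt x})$. By Lemma \ref{cycle}(ii), negligible types and busy periods with $L>x^2$ contribute $o(e^{-\gamma x})$ to $P(V>x)$. The following three types are negligible.

\smallskip
(a) {\em Disturbed, with $n>\sqrt x$.} The left-hand side of (\ref{term}) is then at most $C\exp(-\gamma(x-2\ell-2)-(\kappa-\gamma)\sqrt x)$, and there are $O(x^4)$ pairs $(j,n)$.

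\smallskip
(b) {\em Disturbed with $n\le\sqrt x$, or undisturbed with $s\le\sqrt x$.} In both cases $j\le2\sqrt x$. Since $R_{j,n}\le A(j)$, it follows from (\ref{dist}) or (\ref{undist}) that $A(2\sqrt x)>x-2\sqrt x$. For $\gamma<\nu<\mu$, Chernoff's bound shows that this has probability at most $\exp(-\nu x+C\sqrt x)$.

\smallskip
(c) {\em Undisturbed, with $|\hat\gamma_m-\gamma|>\eps$ for some integer $m\in[\sqrt x/2,j]$.} Here $\hat\gamma_m$ is defined by its formula also when $m\ge L$. Fix $j$ and $m$, and let $\tilde P$ have density $e^{\gamma(A(j)-j)}/Ee^{\gamma B}$ with respect to $P_0$. By (\ref{undist}) it suffices to bound
\[
P_0\big(A(j)-j>x-\ell-1,\ |\hat\gamma_m-\gamma|>\eps\big)\le Ce^{-\gamma(x-\ell-1)}\tilde P(|\hat\gamma_m-\gamma|>\eps).
\]
Under $\tilde P$ the input on $(0,j]$ is $e^{\gamma y}\Lambda(dy)$. The function
\[
\Sigma(\theta)=\sum_{t_i\le m}(1-e^{-\theta B_i})-\theta m
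\]
is concave and vanishes at $0$. Since $\psi(\gamma)=\gamma$, its mean under $\tilde P$ is
\[
m\big[(\gamma-\theta)-\psi(\gamma-\theta)\big]+O(1).
\]
The bracket is positive at $\theta=\gamma-\eps$, by strict convexity of $\psi$. It is negative at $\theta=\gamma+\eps$, because $\psi(-\eps)\ge-\rho\eps$. The summands lie in $[0,1]$, so Chernoff's bound gives $\Sigma(\gamma-\eps)>0>\Sigma(\gamma+\eps)$ outside an event of $\tilde P$-probability at most $Ce^{-cm}$. These two inequalities imply $|\hat\gamma_m-\gamma|\le\eps$. Summing over $j$ and $m$ shows that type (c) is negligible.

\smallskip
Under $\SW_r$ an undisturbed customer has $V=W+B$, his sojourn time under \FIFO. The first assertion thus follows from (a), (b) and (\ref{CL}).

For $\SW_r^*$ we finish with the decomposition that Yu and Scully \cite{YS} use for Boost. Suppose that $L\le x^2$ and that the tagged customer is of none of the three types. Put
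\[
b^-=b(\gamma+\eps,B)\wedge\eps^{-1},\qquad v=s-b^- .
\]
The function $b(\theta,y)$ decreases in $\theta$, and $s>\sqrt x$. So for large $x$ his key is at most $v$, and $s-\ell\le v<s$.

Let $\cal C$ be the class of customers of the busy period with key at most $v$. It has priority throughout $[v,d)$, and it contains everyone present at time $v$. A member of $\cal C$ who arrives after $v$ does so by time $v+\ell$, hence in a slot $m\in[\sqrt x/2,j]$. He therefore has $b_i\le b(\gamma-\eps,B_i)$. The work of these members, apart from the tagged customer, is thus at most
\[
Q=\sum_{i\text{ untagged}}B_i\,1\{0<t_i-v\le b(\gamma-\eps,B_i)\},
\]
where the sum runs over all arrivals after $v$. Let $W'$ be the workload at time $v$. The class $\cal C$ receives at least $W'\wedge b^-$ service in $[v,s]$, and it receives all service in $[s,d]$. Hence
\[
V\le(W'-b^-)^++B+Q .
\]
Under $P$, given $B$, the variables $W'$ and $Q$ depend on disjoint parts of a Poisson process, and their laws do not depend on $B$. So $B$, $W'$ and $Q$ are independent, $W'$ is distributed as $W$, and
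\[
\log Ee^{\theta Q}=\lambda E\big[b(\gamma-\eps,B)(e^{\theta B}-1)\big].
\]
This is finite for $0\le\theta<\mu$, since $b(\gamma-\eps,y)$ decreases in $y$ and is $O(\log(1/y))$ as $y\downarrow0$. In particular $P(B+Q>x)=o(e^{-\gamma x})$, so that
\[
P(V>x)\le P(W'+B-b^-+Q>x)+o(e^{-\gamma x}).
\]
By (\ref{CL}) and dominated convergence,
\[
\limsup_{x\to\infty}e^{\gamma x}P(V>x)\le C_W\,Ee^{\gamma(B-b^-)}\,Ee^{\gamma Q}.
\]
As $\eps\downarrow0$, the middle factor tends to $E[e^{\gamma B}-1]=\gamma/\lambda$, and the product tends to the constant (\ref{cstar}). \prend

\noindent{\bf Proof of Theorem \ref{main}} For $r<1$, part (i) follows from Corollary \ref{gammabest} and Proposition \ref{converse} with $u=r$. For $r=1$, apply the proposition with $\rho\le u<1$, use $I(u)\le I(1)$, and let $u\uparrow1$. Part (ii) follows from Propositions \ref{robust} and \ref{rate}, together with part (i). \prend

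\noindent{\bf Proof of Theorem \ref{second}} Robustness is Proposition \ref{robust}, and part (i) is Proposition \ref{weibull}. Part (ii) follows from Corollary \ref{gammabest} and Propositions \ref{rate} and \ref{constant}. \prend

\section{Discussion}\label{disc}

Relation (\ref{worst}) was established by separate arguments for \FB\ \cite{MN} and, under mild conditions, for \PS\ \cite{MZ} and \SRPT\ \cite{NZ}. These disciplines, and preemptive \LIFO, satisfy the hypothesis of Proposition \ref{converse} at every load, for instance with $\alpha=3/2$, see \cite{BBNZ}. When $0<dr(B)<\infty$, their light-tailed behaviour therefore follows from their heavy-tailed behaviour alone.

For the M/M/1 queue with service rate $\mu$ and $\rho\le r$, we have $\gamma=\mu-\lambda$ and $I(r)=(\sqrt{\mu r}-\sqrt\lambda)^2$. The best decay rate of an $r$-robust discipline is then
\[
c_r=\lambda+\mu-2\sqrt{\lambda\mu r}.
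\]
It decreases from the \FIFO\ value $\mu-\lambda$ at $r=\rho$ to the \FB\ value $(\sqrt\mu-\sqrt\lambda)^2$ at $r=1$. Robustness costs nothing in the decay rate if the load is known exactly, but every overestimate of the load has a price.

In general $I(\rho)=0$, so for $r=\rho$ the best rate is $\min\{\gamma,(1-\rho)\,dr(B)\}$. Consider gamma service times with shape $\sigma$ and rate $\mu$. Then
\[
\psi((1-\rho)\mu)=\rho\mu\,\frac{\rho^{-\sigma}-1}{\sigma}.
\]
For fixed $\rho$ and $\mu$ this is strictly increasing in $\sigma$, and it equals $(1-\rho)\mu$ at $\sigma=1$. For $\sigma>1$ we thus have $c_\rho>\gamma$, and $\SW^*_\rho$ attains the optimal constant $C^*$. For $\sigma<1$ we have $c_\rho<\gamma$, so a loss is unavoidable even when the load is known. These last distributions are among those for which \FB\ minimises the queue length among blind disciplines while having the worst decay rate, as pointed out in \cite{MN}.

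The function $g$ may grow arbitrarily slowly, but it has to be fixed before the discipline is. The last proposition shows that this restriction is needed.

\begin{proposition}
For every $1$-robust discipline there is an input with $dr(B)=\infty$ and $\limsup_{x\to\infty}x^{-1}\log P(V>x)\ge-dr(L)>-\gamma$.
\end{proposition}
\pf Let $\lambda=1/2$. We choose $0=z_0<z_1<\cdots$ inductively, and let $F$ have hazard rate $m$ on $[z_{m-1},z_m)$. Then $dr(B)=\infty$. Given $z_0,\ldots,z_{m-1}$, let $F_m$ have the hazard rate of $F$ before $z_{m-1}$, and hazard rate $m$ afterwards. Let $I_m$ and $P_0^{(m)}$ refer to the input $(\lambda,F_m)$. By Proposition \ref{converse}, with $u$ close to $1$, there is an $x_m\ge m$ such that
\[
P_0^{(m)}(V_0>x_m)\ge2p_m,\qquad\text{where }p_m=\exp\big(-(I_m(1)+1/m)x_m\big).
\]
Choose $z_m\ge z_{m-1}+1$ so large that $(1+x_m)e^{-z_m}\le p_m$. The distributions $F$ and $F_m$ agree on $[0,z_m]$, and the probability that a service time larger than $z_m$ arrives in $[0,x_m]$ is at most $p_m$. Hence $P_0(V_0>x_m)\ge p_m$ for the input $(\lambda,F)$. Since $F$ is stochastically smaller than $F_m$, we have $I_m(1)\le I(1)=dr(L)$. The result follows from (\ref{first}). \prend

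The disciplines $\SW_r$ and $\SW_r^*$ do not contradict the theorem of \cite{WZ}. They forget everything when the queue empties, but a long sojourn time occurs in a long busy period, and that busy period supplies a large sample. By Lemma \ref{graft}, a tail with a finite positive decay rate can imitate a power tail for a time $x$ at an extra cost of only $e^{-\eps x}$, which does not affect the decay rate. For a heavy Weibull tail, the test in (R3) is misled with probability at most $\exp(-x^{1-o(1)})$, which is negligible compared with $\exp(-ax^\beta)$.

All our results are asymptotic and assume Poisson arrivals. The thresholds were chosen to keep the proofs short, and we make no claim about moderate values of $x$. We have not determined the best subexponential factor in $P(V>x)$ when $c_r\le\gamma$.

\begin{thebibliography}{99}
\bibitem{Asm} S. Asmussen. {\em Applied Probability and Queues}, 2nd ed. Springer, 2003.
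\bibitem{BE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\em Ann. Math. Statist.} 36 (1965), 299--303.
\bibitem{BBNZ} S. Borst, O. Boxma, R. N\'u\~nez Queija and B. Zwart. The impact of the service discipline on delay asymptotics. {\em Performance Evaluation} 54 (2003), 175--206.
\bibitem{Gut} A. Gut. {\em Stopped Random Walks}, 2nd ed. Springer, 2009.
\bibitem{LHS} Z. Li, M. Harchol-Balter and A. Scheller-Wolf. SPLIT: SymPathy for Large jobs Improves Tail latency. arXiv:2605.13749, 2026.
\bibitem{MN} M. Mandjes and M. Nuyens. Sojourn times in the M/G/1 FB queue with light-tailed service times. {\em Probab. Engrg. Inform. Sci.} 19 (2005), 351--361. arXiv:math/0312444.
\bibitem{MZ} M. Mandjes and B. Zwart. Large deviations of sojourn times in processor sharing queues. {\em Queueing Systems} 52 (2006), 237--250.
\bibitem{NaWZ} J. Nair, A. Wierman and B. Zwart. Tail-robust scheduling via limited processor sharing. {\em Performance Evaluation} 67 (2010), 978--995.
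\bibitem{NQ} R. N\'u\~nez Queija. Queues with equally heavy sojourn time and service requirement distributions. {\em Ann. Oper. Res.} 113 (2002), 101--117.
\bibitem{NuWZ} M. Nuyens, A. Wierman and B. Zwart. Preventing large sojourn times using SMART scheduling. {\em Operations Research} 56 (2008), 88--101.
\bibitem{NZ} M. Nuyens and B. Zwart. A large-deviations analysis of the GI/GI/1 SRPT queue. {\em Queueing Systems} 54 (2006), 85--97. arXiv:math/0505450.
\bibitem{SR} A. Stolyar and K. Ramanan. Largest weighted delay first scheduling: large deviations and optimality. {\em Ann. Appl. Probab.} 11 (2001), 1--48.
\bibitem{WZ} A. Wierman and B. Zwart. Is tail-optimal scheduling possible? {\em Operations Research} 60 (2012), 1249--1257.
\bibitem{YS} G. Yu and Z. Scully. Strongly tail-optimal scheduling in the light-tailed M/G/1. {\em Proc. ACM Meas. Anal. Comput. Syst.} 8(2) (2024), Article 27. arXiv:2404.08826.
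\end{thebibliography}

\end{document}
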